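# A Short Proof of the Optimal Rate of ADOPT for Any $\beta_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

ADOPT is a variant of Adam that attains the rate $\mathcal O(1/\sqrt T)$ on smooth nonconvex problems for every $\beta_2$, even when the gradient noise is unbounded. Its known proof removes the momentum with an auxiliary sequence of iterates and then estimates the resulting errors. In this paper, we give a simpler proof that examines a single step: the one at which the expected objective decreases least. The inherited momentum cannot explain the poor progress of that step, so the gradient there must be small. The proof consists of Jensen's inequality, Hölder's inequality, and two applications of the descent lemma at the same point. It needs no auxiliary sequence and never compares gradients at different points. The same inequalities also cover clipping, diminishing learning rates, and noise of bounded variance.

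## 1 Introduction

Adam [Kingma and Ba, 2014] is a default optimizer in deep learning, although it can fail to converge on simple convex problems [Reddi et al., 2018]. The standard remedies have a cost. Nonconvex analyses of AMSGrad assume almost surely bounded stochastic gradients [Chen et al., 2019], and guarantees for Adam itself tie $\beta_2$ to the problem or to the number of steps [Zhang et al., 2022, Défossez et al., 2022].

Taniguchi et al. [2024] avoid both restrictions with ADOPT, which normalizes each gradient by the previous second moment estimate before adding it to the momentum. Their main result (their Theorem 4.1) is that a constant learning rate $\alpha=\Theta(1/\sqrt T)$ gives

$$
\min_{t=1,\dots,T}\ \mathbb E\big[\|\nabla f(\theta_{t-1})\|^{4/3}\big]^{3/2}=\mathcal O(1/\sqrt T) \tag{1}
$$

for all $\beta_1,\beta_2\in[0,1)$, provided that the stochastic gradients have a bounded second moment. Much of their proof is spent on the momentum. It tracks the objective along extrapolated points, and must then relate the gradients at those points to the gradients that the algorithm samples.

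In this paper, we show that this part of the proof can be replaced by the choice of one index. We first recall why, without momentum, any step of small expected progress has a small gradient. We then observe that, with momentum, this remains true for the step of *least* expected progress. This proves Eq. (1) under the original assumptions, with explicit constants and no restriction on the hyperparameters.

The complete proof is in Section 4. The appendices contain comparisons and extensions, and the main theorem does not depend on them.

## 2 Preliminary

### 2.1 Problem Definition

We minimize $f:\mathbb R^D\to\mathbb R$ from a fixed point $\theta_0$, using stochastic gradients $g_0,g_1,\dots$. Let $\mathcal F_t$ be the $\sigma$-field generated by $g_0,\dots,g_t$. The assumptions are those of Taniguchi et al. [2024].

**Assumption 2.1.** $f(\theta)\ge f_{\inf}>-\infty$ for all $\theta$.

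**Assumption 2.2.** $\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla f(\theta_{t-1})$ for all $t\ge1$.

**Assumption 2.3.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.4.** $\mathbb E\|g_t\|^2\le G^2$ for all $t\ge0$.

The conditioning in Assumption 2.2 is implicit in their notation and is used in their proof. We use Assumption 2.3 only through the standard descent lemma

$$
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\|y-x\|^2 . \tag{2}
$$

Taking $y=x-\nabla f(x)/L$ gives

$$
\|\nabla f(x)\|^2\le 2L\,(f(x)-f_{\inf}). \tag{3}
$$

In particular, $|f|$ and $\|\nabla f\|^2$ grow at most quadratically.

ADOPT has parameters $\alpha,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. With element-wise operations and $v_0=g_0\odot g_0$, it computes, for $t\ge1$,

$$
d_t=\max\{\sqrt{v_{t-1}},\epsilon\},\qquad u_t=g_t/d_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t, \tag{4}
$$

$$
m_1=u_1,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)u_t\ \ (t\ge2),\qquad \theta_t=\theta_{t-1}-\alpha m_t . \tag{5}
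$$

This is Algorithm 1 of Taniguchi et al. [2024]. Their proof is written for the *zero initialization* $m_0=0$, for which $m_1=(1-\beta_1)u_1$. We cover both versions.

Throughout, $\Delta=f(\theta_0)-f_{\inf}$, $K=\sqrt{G^2+\epsilon^2}$ and $\nabla_t=\nabla f(\theta_{t-1})$. We work with three deterministic sequences:

$$
\Gamma_t=\mathbb E\big[\|\nabla_t\|^{4/3}\big]^{3/2},\qquad s_t=\mathbb E\big[\nabla_t^\top u_t\big],\qquad \delta_t=\mathbb E\big[f(\theta_{t-1})-f(\theta_t)\big].
$$

We call $\delta_t$ the *progress* of step $t$. It may be negative.

### 2.2 Review of Convergence Proofs with Momentum

For SGD, the rate $\mathcal O(1/\sqrt T)$ follows by summing Eq. (2) along the iterates [Ghadimi and Lan, 2013]. With momentum, the update contains gradients sampled at earlier points, and an additional device is needed.

A common device is the auxiliary sequence $\phi_t=(\theta_t-\beta_1\theta_{t-1})/(1-\beta_1)$ [Ghadimi et al., 2015, Yang et al., 2016, Chen et al., 2019]. It is used by Taniguchi et al. [2024], and a virtual iterate also underlies the recent analysis of a related method by Patitucci and Mokhtari [2026]. Two alternatives are to unroll the momentum over the whole past [Défossez et al., 2022] and to sum by parts [Alacaoglu et al., 2020]. All three approaches produce differences of gradients at distinct points, which must then be estimated. Appendix A gives a closer comparison.

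We treat the normalization in the standard way. Delaying the second moment estimate to decorrelate it from $g_t$ goes back to Zhou et al. [2019]. The Hölder step that produces the exponent $4/3$ appears in Ward et al. [2020] and Zou et al. [2019], and Taniguchi et al. [2024] use it as we do.

## 3 Analysis: Why Momentum Complicates the Proof and How to Avoid It

This section describes the idea, and Section 4 proves each claim.

### 3.1 Case without Momentum

When $\beta_1=0$, the update direction is $u_t$, and Eq. (2) gives $\alpha s_t\le\delta_t+\mathcal O(\alpha^2)$. The total progress is at most $\Delta$, so some step has $\delta_t\le\Delta/T$. The denominator $d_t$ is fixed before $g_t$ is drawn, so $s_t$ is the expectation of a positively weighted sum of the squared entries of $\nabla_t$. The gradient at that step is therefore small.

### 3.2 Case with Momentum

When $\beta_1>0$, a step can make little progress despite a large gradient, because the old momentum may carry the iterate uphill. However, the old momentum is the direction of the previous step. Applying Eq. (2) *backward*, from $\theta_{t-1}$ to $\theta_{t-2}$, bounds the slope in that direction by the previous progress. The result is

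$$
(1-\beta_1)\,\alpha s_t\le\delta_t-\beta_1\delta_{t-1}+\mathcal O(\alpha^2).
$$

We therefore need a step whose progress is at most $\Delta/T$ and is no larger than that of its predecessor. The step of least progress has both properties.

## 4 Method: Proof at the Step of Least Progress

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold. For every $T\ge1$, $\alpha,\epsilon>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$, ADOPT satisfies*

$$
\min_{t=1,\dots,T}\mathbb E\big[\|\nabla f(\theta_{t-1})\|^{4/3}\big]^{3/2}\le\sqrt{G^2+\epsilon^2}\left(\frac{\Delta}{\alpha T}+\frac{1+\beta_1}{1-\beta_1}\cdot\frac{\alpha LG^2}{2\epsilon^2}\right). \tag{6}
$$

*In particular, Eq. (1) holds when $\alpha=\Theta(1/\sqrt T)$.*

*Proof.* **Moments.** The vector $m_t$ is a convex combination of $u_1,\dots,u_t$, where $\|u_k\|\le\|g_k\|/\epsilon$. Likewise, $v_t$ is a convex combination of the vectors $g_k\odot g_k$. By Jensen's inequality,

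$$
\mathbb E\|m_t\|^2\le G^2/\epsilon^2,\qquad \mathbb E\|v_t\|_1\le G^2. \tag{7}
$$

The iterates are thus square-integrable, so all expectations below are finite.

**Normalization.** The vectors $\nabla_t$ and $d_t$ are $\mathcal F_{t-1}$-measurable, and every entry of $d_t$ is at most $R=\sqrt{\|v_{t-1}\|_1+\epsilon^2}$. Assumption 2.2 gives

$$
s_t=\mathbb E\left[\sum_{i=1}^D\frac{(\nabla_t)_i^2}{(d_t)_i}\right]\ge\mathbb E\left[\frac{\|\nabla_t\|^2}{R}\right]\ge\frac{\Gamma_t}{\sqrt{\mathbb E[R^2]}}\ge\frac{\Gamma_t}{K}, \tag{8}
$$

where the middle inequality is Hölder's, applied to $\|\nabla_t\|^{4/3}=(\|\nabla_t\|^2/R)^{2/3}(R^2)^{1/3}$.

**Momentum.** Let $r=\alpha^2LG^2/(2\epsilon^2)$. Apply Eq. (2) at $x=\theta_{t-1}$, once with $y=\theta_t=x-\alpha m_t$ and once with $y=\theta_{t-2}=x+\alpha m_{t-1}$. By Eq. (7),

$$
\alpha\,\mathbb E[\nabla_t^\top m_t]\le\delta_t+r\qquad(t\ge1), \tag{9}
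$$

$$
\alpha\,\mathbb E[\nabla_t^\top m_{t-1}]\ge\delta_{t-1}-r\qquad(t\ge2). \tag{10}
$$

Since $(1-\beta_1)u_t=m_t-\beta_1m_{t-1}$, it follows that

$$
(1-\beta_1)\,\alpha s_t\le\delta_t-\beta_1\delta_{t-1}+(1+\beta_1)\,r\qquad(t\ge2). \tag{11}
$$

Let $\tau\in\{1,\dots,T\}$ minimize $\delta_t$. This index is deterministic, and $\delta_\tau\le\Delta/T$ because $\delta_1+\dots+\delta_T\le\Delta$. If $\tau\ge2$, use $\delta_{\tau-1}\ge\delta_\tau$ in Eq. (11). If $\tau=1$, use $m_1=u_1$ in Eq. (9). In both cases,

$$
\alpha s_\tau\le\frac{\Delta}{T}+\frac{1+\beta_1}{1-\beta_1}\,r .
$$

Combining this with $\Gamma_\tau\le Ks_\tau$ proves Eq. (6). $\square$

**Zero initialization.** If $m_0=0$, then $m_t$ is a convex combination of $0,u_1,\dots,u_t$, so Eqs. (7)–(11) are unchanged. Only the case $\tau=1$ differs, where Eq. (9) now gives $(1-\beta_1)\alpha s_1\le\Delta/T+r$. Hence Eq. (6) holds with $\Delta/(1-\beta_1)$ in place of $\Delta$, and Eq. (1) follows again. Theorem B.1 removes this extra factor.

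## 5 Conclusion

We proved the convergence theorem of ADOPT by examining the step of least expected progress. The proof shows what each design choice contributes. Delaying the second moment estimate gives the equality in Eq. (8). Normalizing before the momentum update gives the identity behind Eq. (11). The parameter $\beta_2$ only sets the weights of a convex combination, which is why it is absent from the bound.

Our result shares two limitations with the original theorem: it controls the $4/3$-moment of the gradient, and its constant grows like $\epsilon^{-2}$. The choice of $\tau$ bounds the best iterate, as the theorem requires, whereas a bound on the average needs the short additional argument of Theorem B.1. Taniguchi et al. [2024] also ask whether bounded variance suffices. Theorem B.3 shows that it does, but with a constant exponential in $\alpha^2T$, which we have not tried to optimize.

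## References

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *Transactions on Machine Learning Research*, 2023.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

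V. V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*, 2020.

F. Patitucci and A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204, 2026.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

S. Taniguchi, K. Harada, G. Minegishi, Y. Oshima, S. C. Jeong, G. Nagahara, T. Iiyama, M. Suzuki, Y. Iwasawa, and Y. Matsuo. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS*, 2024. Numbering follows the version of arXiv:2411.02853 that includes clipped ADOPT.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *Journal of Machine Learning Research*, 21, 2020.

T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

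Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, and Y. Yu. AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.

F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.

## A Detailed Relationships to Existing Analyses

Table 1 compares the treatments of momentum. The only earlier proof of Eq. (1) that we know is the original one. We also list two simplified analyses of other algorithms, since they are natural candidates for adaptation to ADOPT. Such an adaptation would need Eqs. (7) and (8) in addition to the estimates in the table.

| Analysis | Device | Estimates that the device requires |
|---|---|---|
| Taniguchi et al. [2024] | Auxiliary sequence | Gradient difference between two trajectories, and a mixed moment |
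| Défossez et al. [2022] | Unrolling | Gradient drift at every lag, and a weighted geometric series |
| Alacaoglu et al. [2020] | Summation by parts | Difference of consecutive gradients, and a boundary term |
| This paper | Choice of $\tau$ | A second instance of Eq. (2) |

*Table 1: Treatments of momentum in nonconvex convergence proofs.*

**Taniguchi et al. [2024]** use eleven lemmas (G.1 and G.7–G.16). Some of this length, and their larger numerical constants, come from treating clipping and variable learning rates at the same time. With those features removed, their proof still has to:

1. construct $\phi_t$ and compute both $\phi_t-\phi_{t-1}$ and $\phi_t-\theta_t$;
2. apply Eq. (2) along $\phi_t$;
3. exchange $\nabla f(\phi_{t-1})$ for $\nabla f(\theta_{t-1})$ by the Cauchy–Schwarz inequality and Lipschitz continuity;
4. bound $\mathbb E[\|m_{t-1}\|\,\|u_t\|]$ and sum the resulting inequalities.

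Eqs. (9)–(11) and the choice of $\tau$ replace these steps. Because step 3 disappears, our proof also applies to differentiable functions that satisfy Eq. (2) but have no Lipschitz gradient.

**Défossez et al. [2022]** analyze heavy-ball SGD in their Appendix B. They expand the momentum into past stochastic gradients and compare the current true gradient with each past one. Our argument looks back by only one step.

**Alacaoglu et al. [2020]** are closest to our approach. They avoid the auxiliary sequence for AMSGrad by solving the momentum recursion for its newest term, and we use the same identity to obtain Eq. (11). They then shift indices in the inner products and sum over time, which leaves a drift term and a terminal inner product to estimate. In our proof, Eq. (10) takes the place of the drift estimate, and the choice of $\tau$ leaves no terminal term.

**Ghadimi et al. [2015]** and **Mai and Johansson [2020]** also exchange an inner product along the previous step for a difference of function values. They do so through convexity or weak convexity, within a potential argument. Evaluating a difference inequality at an extremal index is the classical idea of the discrete maximum principle. What we contribute is the combination of this idea with the backward use of Eq. (2), which we have not seen in earlier analyses of momentum.

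## B Theorems

The first result recovers the averaged bound inside the original proof. For $m_0=0$ and no clipping, that bound is $2K\big(\frac{\Delta}{\alpha T}+\frac{1+\beta_1}{1-\beta_1}\frac{\alpha LG^2}{\epsilon^2}\big)$.

**Theorem B.1.** *Let Assumptions 2.1–2.4 hold. ADOPT with the zero initialization satisfies*

$$
\frac1T\sum_{t=1}^T\Gamma_t\le K\left(\frac{\Delta}{\alpha T}+\frac{1+2\beta_1}{1-\beta_1}\cdot\frac{\alpha LG^2}{2\epsilon^2}\right).
$$

The second result contains Theorems E.1–E.3 of Taniguchi et al. [2024]. Given deterministic $\alpha_t>0$ and $c_t\in(0,\infty]$, *clipped ADOPT* uses $\theta_t=\theta_{t-1}-\alpha_tm_t$ and $u_t=\mathrm{Clip}(g_t/d_t,c_t)$, where each entry is projected onto $[-c_t,c_t]$. Either initialization is allowed.

**Theorem B.2.** *Let Assumptions 2.1–2.4 hold, and let $c_t\ge c\,t^{1/4}$ for $t\le T$, where $c>0$ is a constant. Whenever $c_t<\infty$, assume also $\mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]\le G^2$, which is the form of Assumption 2.4 used in the original analysis of clipping.*

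1. *If $\alpha_t=\alpha=\Theta(1/\sqrt T)$, then $\frac1T\sum_{t=1}^T\Gamma_t=\mathcal O(1/\sqrt T)$.*
2. *If $\alpha_t=\Theta(1/\sqrt t)$ and $f\le f_{\sup}<\infty$, then $\min_{T/2<t\le T}\Gamma_t=\mathcal O(1/\sqrt T)$.*

The third result returns to Eqs. (4)–(5) and drops Assumption 2.4.

**Theorem B.3.** *Let Assumptions 2.1–2.3 hold. Suppose that $\mathbb E\|g_t-\nabla_t\|^2\le\sigma^2$ for $t\ge1$ and that $\mathbb E\|g_0\|^2\le\sigma^2+\|\nabla f(\theta_0)\|^2$. Then Eq. (6) holds with*

$$
G^2=(\sigma^2+2L\Delta)\exp\left(\frac{2L^2\alpha^2T}{(1-\beta_1)\epsilon^2}\right).
$$

*In particular, Eq. (1) holds when $\alpha=\Theta(1/\sqrt T)$.*

## C Proofs

Write $F_t=\mathbb E[f(\theta_t)]$.

*Proof of Theorem B.1.* Set $\delta_0=0$ and $\kappa=\beta_1/(1-\beta_1)$. With the zero initialization, Eq. (9) shows that Eq. (11) also holds for $t=1$. Summing over $t$ gives

$$
\alpha\sum_{t=1}^Ts_t\le F_0-F_T+\kappa\delta_T+\frac{1+\beta_1}{1-\beta_1}\,rT. \tag{12}
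$$

Apply Eq. (2) at $x=\theta_T$, with $y=x+\alpha m_T$ and with $y=x-\kappa\alpha m_T$. Adding $\kappa$ times the first inequality to the second cancels the linear terms. Since $f\ge f_{\inf}$, we obtain

$$
\kappa\delta_T\le F_T-f_{\inf}+(\kappa+\kappa^2)\frac{L\alpha^2}{2}\,\mathbb E\|m_T\|^2 .
$$

The weights of $u_1,\dots,u_T$ in $m_T$ sum to $1-\beta_1^T\le(1-\beta_1)T$. Jensen's inequality therefore gives $\mathbb E\|m_T\|^2\le(1-\beta_1)TG^2/\epsilon^2$, so the last term is at most $\kappa rT$. Substitute this into Eq. (12) and use Eq. (8). $\square$

*Proof of Theorem B.2.* Apply Lemma D.1 with the numbers $b_k$ of Lemma D.2. In both cases of the theorem, $e_k\le C/\sqrt k$ for $k\le T$, with $C$ independent of $k$ and $T$. For $1\le k\le t$ we have $t\le k(t-k+1)$, and hence $1/\sqrt k\le(t-k+1)/\sqrt t$. Since $\sum_{j\ge0}(j+1)\beta_1^j=(1-\beta_1)^{-2}$, the two lemmas give

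$$
\frac{1-\beta_1}{2K}\,\Gamma_t\le\frac{\delta_t}{\alpha_t}+\frac{C}{(1-\beta_1)^2\sqrt t}.
$$

For the first claim, average over $t\le T$ and use $\sum_t\delta_t\le\Delta$. For the second, multiply by $\alpha_t$ and sum over $T/2<t\le T$. The right side is at most $f_{\sup}-f_{\inf}+\mathcal O(1)$, while the weights $\alpha_t$ sum to $\Theta(\sqrt T)$. $\square$

*Proof of Theorem B.3.* As in the analysis of SGD by Khaled and Richtárik [2023], we let the bound on the objective gap grow geometrically. Put

$$
H_t=(\sigma^2+2L\Delta)\left(1+\frac{2L^2\alpha^2}{(1-\beta_1)\epsilon^2}\right)^t .
$$

We show by induction that

$$
\max_{k\le t}\mathbb E\|g_k\|^2\le H_t\qquad\text{and}\qquad\sigma^2+2L(F_t-f_{\inf})\le H_t .
$$

For $t=0$, this follows from Eq. (3). If it holds for $t-1$, then Assumption 2.2 and Eq. (3) give

$$
\mathbb E\|g_t\|^2\le\sigma^2+\mathbb E\|\nabla_t\|^2\le H_{t-1}.
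$$

Each $s_k$ with $k\le t$ is nonnegative by the equality in Eq. (8). Lemma D.1 thus applies with $b_k=0$ and with $H_{t-1}$ in place of $G^2$. It yields

$$
F_t-F_{t-1}=-\delta_t\le\frac{\alpha^2LH_{t-1}}{(1-\beta_1)\epsilon^2},
$$

which completes the induction. The stated $G^2$ is at least $H_T$, so Assumption 2.4 holds for $g_0,\dots,g_T$. These are the only gradients used in the proof of Theorem 4.1. $\square$

## D Lemmas

Both lemmas concern clipped ADOPT under Assumptions 2.1–2.3. They are used only for Theorems B.2 and B.3.

**Lemma D.1.** *Suppose that $\mathbb E\|g_k\|^2\le G^2$ for $0\le k\le t$. Let $b_1,\dots,b_t\ge0$ satisfy $s_k+b_k\ge0$, and put $e_k=b_k+(\alpha_k+\alpha_{k-1})LG^2/(2\epsilon^2)$ with $\alpha_0=0$. Then*

$$
(1-\beta_1)(s_t+b_t)\le\frac{\delta_t}{\alpha_t}+\sum_{k=1}^t\beta_1^{t-k}e_k .
$$

*Proof.* Clipping does not increase norms, so Eq. (7) holds up to time $t$. Let $p_k=\delta_k/\alpha_k$ and $p_0=0$. Derive Eqs. (9) and (10) with their respective learning rates $\alpha_k$ and $\alpha_{k-1}$, and divide by those rates. Combining them as in Eq. (11) gives, for $2\le k\le t$,

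$$
(1-\beta_1)(s_k+b_k)\le p_k-\beta_1p_{k-1}+e_k .
$$

This also holds for $k=1$. Indeed, $m_1=\lambda u_1$ with $1-\beta_1\le\lambda\le1$, and Eq. (9) gives $0\le\lambda(s_1+b_1)\le p_1+e_1$.

Now let $q_k=p_k+\sum_{j=1}^k\beta_1^{k-j}e_j$. Then $q_0=0$ and $q_k\ge\beta_1q_{k-1}+(1-\beta_1)(s_k+b_k)$. By induction every $q_k$ is nonnegative, and therefore $q_t\ge(1-\beta_1)(s_t+b_t)$. $\square$

**Lemma D.2.** *Under the assumptions of Theorem B.2, $s_t+b_t\ge\Gamma_t/(2K)$, where $b_t=G^4/(32\epsilon^3c_t^2)$.*

*Proof.* For $c_t=\infty$, this follows from Eq. (8). Otherwise, every real $z$ satisfies

$$
|z-\mathrm{Clip}(z,c_t)|=\max\{|z|-c_t,0\}\le z^2/(4c_t).
$$

Fix a coordinate $i$, and write $a=(\nabla_t)_i$, $d=(d_t)_i$ and $w_i=\mathbb E[(g_t)_i^2\mid\mathcal F_{t-1}]$. Then

$$
a\,\mathbb E[(u_t)_i\mid\mathcal F_{t-1}]\ge\frac{a^2}{d}-\frac{|a|\,w_i}{4c_td^2}\ge\frac{a^2}{2d}-\frac{w_i^2}{32c_t^2d^3},
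$$

where the last step is $xy\le(x^2+y^2)/2$ with $x=|a|/\sqrt d$. Sum over $i$, using $d\ge\epsilon$ and $\sum_iw_i^2\le(\sum_iw_i)^2\le G^4$. Taking expectations and applying the three inequalities in Eq. (8) proves the claim. $\square$
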